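\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\opt}{\mathrm{Opt}}
\newcommand{\alg}{\mathrm{Alg}}
\newcommand{\maj}{\mathrm{Maj}}

\title{Smooth Anonymity by Greedy Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A released dataset should hide every user in a crowd and still resemble the
original. Epasto, Esfandiari, Mirrokni and Munoz Medina proposed
smooth-$k$-anonymity for this purpose. Their main theorem states that the best
achievable Jaccard similarity can be approximated within a constant factor in
polynomial time, provided that it is at least $0.75$. We give a short,
elementary proof of this theorem. A single deterministic greedy loop replaces
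the facility location solver, the bicriteria reduction and the merging of small
clusters. The analysis uses only the triangle inequality and averaging. We also
prove the same authors' lower bound for differential privacy in a few lines.
\end{abstract}

\section{Introduction}
Many datasets simply record which users have which features. One way to publish
such a dataset is to divide the users into clusters of size at least $k$, and
to report for each user the features held by a majority of its cluster. The
result is \emph{smooth-$k$-anonymous} in the sense of \citet{EEMM}. The
difficulty is to choose the clusters: in sparse data, a careless choice leaves
no feature with a majority and erases everything.

The main theorem of \citet[Theorem~5.1]{EEMM} says that if some
smooth-$k$-anonymization has Jaccard similarity at least $0.75$ with the input,
then a constant approximation can be found in polynomial time. In this work we
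prove it with the following algorithm: repeatedly remove the $k$ remaining
users that are best represented by a single row of the input.

The obvious danger is that early choices break up the clusters of the optimal
solution. However, an optimal cluster that has lost only a small fraction of
its members still offers the algorithm an almost equally good choice. Hence the
first few members to leave each optimal cluster go to good clusters, and these
members alone pay for a constant approximation. The complete argument is in
Section~\ref{sec:alg} and relies on no outside result. It guarantees Jaccard
similarity $1/216$, and with a change of constants it works for any threshold
above $2/3$.

\section{Related work}
The closest work is that of \citet{EEMM}, which contains the only earlier
argument for the theorem that we know. It runs the $1.488$-approximation for
metric facility location of \citet{Li} inside a bicriteria reduction for
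lower-bounded facility location \citep{GMM,KM,Svitkina}. This yields clusters
of size at least $0.004k$, which are then merged, and the loss from merging is
estimated by the probabilistic method. At the threshold $0.75$ that calculation
needs a facility location ratio below $1.5$, so the simple greedy algorithms of
\citet{JMMSV} cannot be substituted into it. The stated guarantee evaluates to
less than $10^{-10}$. The merging step also has a gap, which we describe in
Appendix~\ref{app:merge}. Our proof uses none of these steps.

Several of our ingredients are well known. \citet{MN} anonymize set-valued data
by clustering and taking majorities, with the number of changed entries as the
objective. Their Theorem~2 shows that using a random member of each cluster as
its center at most doubles the expected cost. Our Lemma~\ref{lem:centers} is
this observation, which \citet{EEMM} also use, as they do the translation
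between Hamming distance and Jaccard similarity. Input rows serve as centers
already in the segmentation algorithms of \citet{KPR}.

Removing groups of $k$ similar records one at a time is a standard heuristic
for microaggregation and $k$-anonymity \citep{DM,BKBL}. Greedily choosing a
center together with its clients, and sharing the value of the choice among
those clients, is familiar from facility location \citep{Hochbaum,JMMSV}. Our
contribution is to apply this scheme to the improvement over the empty graph,
and to analyze it through the earliest members of each optimal cluster.

\section{Setup}
We follow the model of \citet{EEMM}. There is a set $U$ of $n\ge k$ users and a
set $F$ of $m$ features. We identify a bipartite graph on $U\cup F$ with its
edge set, and the input is a nonempty graph $E\subseteq U\times F$. The
\emph{row} of a user $u$ in a graph $E'$ is $F_u(E')=\{f:(u,f)\in E'\}$, and we
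abbreviate $F_u(E)$ to $F_u$. The \emph{classes} of $E'$ are the maximal sets
of users with equal rows in $E'$. We write $\oplus$ for symmetric difference.

\begin{definition}[Smooth-$k$-anonymity]
A graph $E'$ is a smooth-$k$-anonymization of $E$ if, for every class $C$ of
$E'$,
\begin{enumerate}\itemsep=0pt
\item $|C|\ge k$, and
\item each feature that $E'$ gives to $C$ is held in $E$ by at least half of
the users of $C$.\footnote{Definition~3.5 of \citet{EEMM} prints $E'$ in place
of $E$ in this condition; the text after it makes clear that $E$ is meant. Our
proof covers both readings, since our output satisfies both conditions and we
use only the first one for the optimum.}
\end{enumerate}
\end{definition}

\begin{definition}[Jaccard similarity]
For graphs $E$ and $E'$, let $J(E,E')=|E\cap E'|/|E\cup E'|$.
\end{definition}

Let $E_\opt$ be a smooth-$k$-anonymization of $E$ that maximizes $J(E,\cdot)$.
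A smooth-$k$-anonymization $E'$ is a \emph{$c$-approximation} if
$J(E,E')\ge c\,J(E,E_\opt)$.

\begin{definition}[Edge differential privacy]
A randomized map $\mathcal M$ from graphs to graphs is $\epsilon$-edge
differentially private if adding or deleting one input edge changes the
probability of any set of outputs by a factor of at most $e^\epsilon$.
\end{definition}

\section{Comparison with differential privacy}
To motivate smooth anonymity, \citet[Theorem~4.3]{EEMM} show that a private
mechanism with expected similarity at least $\alpha$ on every input needs
$\epsilon\in\Omega(\log(\alpha^2nm))$. This also has a short proof, which is
independent of the rest of the paper. We keep their idea of counting the pairs
of a graph and one of its edges in two ways. Sampling an edge of the output
makes their truncation of the mechanism unnecessary.

\begin{theorem}
Let $\mathcal M$ be $\epsilon$-edge differentially private and let
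$1\le\ell\le nm$. If $\mathbb E[J(E,\mathcal M(E))]\ge\alpha>0$ for every graph
$E$ with $\ell$ edges, then $e^\epsilon\ge\alpha(nm-\ell+1)/\ell$. In
particular, $\ell=1$ gives $\epsilon\ge\ln(\alpha nm)\ge\ln(\alpha^2nm)$.
\end{theorem}
\begin{proof}
Run $\mathcal M$ on $E$ and, if the output is nonempty, draw one of its edges
uniformly. Let $q_E(x)$ be the probability of drawing $x$. Then
$\sum_x q_E(x)\le1$, and privacy gives
$q_E(x)\le e^\epsilon q_{E\setminus\{x\}}(x)$. Since $J(E,\emptyset)=0$ and
$J(E,H)\le|E\cap H|/|H|$ for nonempty $H$, we have
$\alpha\le\sum_{x\in E}q_E(x)$ whenever $|E|=\ell$. Therefore
\[
\alpha\binom{nm}{\ell}
\le\sum_{|E|=\ell}\ \sum_{x\in E}q_E(x)
\le e^\epsilon\sum_{|E'|=\ell-1}\ \sum_{x\notin E'}q_{E'}(x)
\le e^\epsilon\binom{nm}{\ell-1}.\qedhere
\]
\end{proof}

\section{Algorithm and Analysis}\label{sec:alg}
We now turn to the main theorem.

\begin{theorem}\label{thm:main}
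There is a deterministic polynomial-time algorithm that computes a
smooth-$k$-anonymization $E_\alg$ of $E$ such that $J(E,E_\alg)\ge1/216$
whenever $J(E,E_\opt)\ge0.75$. In particular, $E_\alg$ is then a
$1/216$-approximation.
\end{theorem}

We measure a solution by how many fewer entries it gets wrong than the empty
graph does. We first show that the optimal classes do well in this measure when
input rows are used as centers. We then show that the greedy algorithm collects
a constant fraction of their value.

\subsection{Preliminaries}
For a nonempty set $A\subseteq U$ and a row $T\subseteq F$, define the
\emph{gain} per user of reporting $T$ for $A$ as
\begin{equation}\label{eq:gain}
g(A,T)=\frac1{|A|}\sum_{u\in A}\bigl(|F_u|-|F_u\oplus T|\bigr)
=\frac2{|A|}\sum_{u\in A}|F_u\cap T|\;-\;|T|.
\end{equation}
A feature of $T$ held by a fraction $p$ of $A$ contributes $2p-1$. So the gain
is maximized by the set $\maj(A)$ of features held by more than half of $A$. We
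write $g(A)=g(A,\maj(A))$ for this maximum, and note that
$g(A)\ge g(A,\emptyset)=0$.

\begin{lemma}\label{lem:centers}
If $J(E,E_\opt)\ge0.75$, then $|E\oplus E_\opt|\le|E|/3$ and, with $C$ ranging
over the classes of $E_\opt$,
\[
\sum_C\sum_{v\in C}g(C,F_v)\ \ge\ |E|-2|E\oplus E_\opt|\ \ge\ |E|/3.
\]
\end{lemma}
\begin{proof}
The hypothesis rearranges to $3|E\oplus E_\opt|\le|E\cap E_\opt|$, which gives
the first claim. Let $\Delta_u=|F_u\oplus F_u(E_\opt)|$, so that
$\sum_u\Delta_u=|E\oplus E_\opt|$. For $u,v$ in the same class $C$, the
triangle inequality gives $|F_u\oplus F_v|\le\Delta_u+\Delta_v$. Hence
\[
\sum_{v\in C}g(C,F_v)
\ge\frac1{|C|}\sum_{u,v\in C}\bigl(|F_u|-\Delta_u-\Delta_v\bigr)
=\sum_{u\in C}\bigl(|F_u|-2\Delta_u\bigr),
\]
and we sum over $C$.
\end{proof}

\subsection{Greedy algorithm}
The algorithm maintains the set $R$ of remaining users, initially $R=U$.
\begin{enumerate}\itemsep=0pt
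\item While $|R|\ge2k$, perform a \emph{round}: choose $v\in U$ and
$K\subseteq R$ with $|K|=k$ to maximize $g(K,F_v)$, make $K$ a cluster, and
remove it from $R$.
\item Make the leftover set $R$ one more cluster.
\item Output the graph $E_\alg$ that gives the row $\maj(K)$ to every user of
each cluster $K$.
\end{enumerate}
The user $v$ need not belong to $K$, or even to $R$. By \eqref{eq:gain}, the
best $K$ for a given $v$ consists of the $k$ users of $R$ with the largest
overlaps $|F_u\cap F_v|$. Thus a round amounts to sorting $n$ lists, and the
running time is polynomial in $n$ and $m$ for all $k$.

Every cluster has at least $k$ users. Every class of $E_\alg$ is a union of
clusters with the same majority row, and a feature with a majority in each of
them has a majority in their union. So $E_\alg$ is a smooth-$k$-anonymization.
Its \emph{total gain}, summed over all clusters, is
$\Gamma=\sum_K|K|\,g(K)=|E|-|E\oplus E_\alg|$, and
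\begin{equation}\label{eq:jaccard}
J(E,E_\alg)=1-\frac{|E\oplus E_\alg|}{|E\cup E_\alg|}
\ge1-\frac{|E\oplus E_\alg|}{|E|}=\frac{\Gamma}{|E|}.
\end{equation}

The next lemma says that a round competes with any class that is still nearly
intact, even if fewer than $k$ members of that class remain.

\begin{lemma}\label{lem:round}
Suppose that a round starts with the set $R$ and creates the cluster $K$. If
$C\subseteq U$ satisfies $|C|\ge k$ and $|C\setminus R|\le\theta|C|$, then
$g(K)\ge g(C,F_v)-2\theta|F_v|$ for every $v\in U$.
\end{lemma}
\begin{proof}
Give each user $u$ the weight $|F_u\cap F_v|\in[0,|F_v|]$, and then reset the
weights outside $R$ to zero. This lowers the average weight of $C$ by at most
$\theta|F_v|$. Let $K'$ consist of the $k$ heaviest users of $R$. They now
carry the $k$ largest weights in $U$, so their average weight is at least that
of $C$, because $|C|\ge k$. By \eqref{eq:gain},
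$g(K',F_v)\ge g(C,F_v)-2\theta|F_v|$. Finally, if the round chose the pair
$(v^*,K)$, then $g(K)\ge g(K,F_{v^*})\ge g(K',F_v)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:jaccard}, it suffices to show that $\Gamma\ge|E|/216$. If $n<2k$,
then $E_\opt$ gives all users the same row. The algorithm outputs the common
row of largest gain, so $\Gamma\ge|E|-|E\oplus E_\opt|\ge2|E|/3$.

Otherwise there is at least one round. Assign each user to the round that
removes it, and assign the leftover users to the last round. Give user $u$ the
credit $y_u=g(K)\ge0$, where $K$ is the cluster created in its round. Each
round contributes $k\,g(K)$ to $\Gamma$ and is assigned fewer than $3k$ users,
so $\sum_u y_u\le3\Gamma$.

Fix a class $C$ of $E_\opt$ and list its members in order of their rounds,
breaking ties arbitrarily. Let $u$ be one of the first $\lceil|C|/12\rceil$
members. Every member removed before the round of $u$ precedes $u$ in the list,
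so Lemma~\ref{lem:round} applies to that round with $\theta=1/12$. Averaging
its conclusion over $v\in C$ gives
\[
y_u\ge\frac1{|C|}\sum_{v\in C}\Bigl(g(C,F_v)-\frac{|F_v|}6\Bigr).
\]
This holds for at least $|C|/12$ members, and all credits are nonnegative.
Therefore
\[
\sum_{u\in C}y_u\ge\frac1{12}\sum_{v\in C}\Bigl(g(C,F_v)-\frac{|F_v|}6\Bigr).
\]
Summing over the classes and using Lemma~\ref{lem:centers}, we obtain
\[
3\Gamma\ \ge\ \sum_{u\in U}y_u
\ \ge\ \frac1{12}\Bigl(\frac{|E|}3-\frac{|E|}6\Bigr)=\frac{|E|}{72}.\qedhere
\]
\end{proof}

\paragraph{Other thresholds.}
Suppose only that $J(E,E_\opt)\ge\tau>2/3$, and put $\eta=3-2/\tau$. Then
$|E\oplus E_\opt|\le(1/\tau-1)|E|$, so the sum in Lemma~\ref{lem:centers} is at
least $\eta|E|$. With $\theta=\eta/4$ in place of $1/12$, the proof gives
$3\Gamma\ge\theta(\eta-2\theta)|E|$. The same algorithm thus achieves
$J(E,E_\alg)\ge\eta^2/24$.

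\section{Conclusion}
Greedy clustering followed by a majority vote gives a constant approximation
for smooth-$k$-anonymity under the hypothesis of \citet{EEMM}, and two
averaging lemmas suffice to prove it. We have not optimized the constants. It
would be interesting to determine the smallest threshold on $J(E,E_\opt)$ that
permits a constant approximation in polynomial time.

\appendix
\section{The merging step in the earlier argument}\label{app:merge}
Nothing above depends on this appendix. The proof of Theorem~5.5 of
\citet{EEMM} shows that arbitrarily merged clusters admit centers with constant
Jaccard similarity, and then passes to majority centers on the ground that
these are optimal. Majority centers minimize Hamming distance, but they need
not maximize Jaccard similarity.

For an example, take $k=3$ and nine users $(i,j)$ with $i,j\in\{1,2,3\}$. For
each $i$, the users $(i,1),(i,2),(i,3)$ share three features that no one else
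has, and every user has one further feature of its own. Deleting these
individual features shows that $J(E,E_\opt)\ge0.75$. Distinct users are at
distance $2$ or $8$.

With the parameter $\alpha=0.004$ used in that proof, each facility costs at
most $12\cdot2\alpha/(1-\alpha)<0.1$. Opening all nine costs less than $0.9$,
whereas leaving one closed costs at least $2$. A $1.488$-approximation
therefore returns nine singleton clusters, all of size greater than $\alpha k$.
The merging step may now group the users by $j$. Then no feature has a majority
in any cluster, and the output is empty.

The example concerns the algorithm as analyzed there; the implementation in the
same paper treats small clusters differently. The statement of their main
theorem is correct, by Theorem~\ref{thm:main}.

\end{document}
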